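# The Exact Price of Worst-Case Safety in Adaptive Control of Partially Observed Linear-Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fallback controller protects an unknown plant while a better controller is being learned. We determine how much long-run performance this protection must cost. Safety is specified by an arbitrary family of worst-case energy-gain bounds, each allowed an additive constant. Performance is the average quadratic cost of inputs and outputs under Gaussian noise. If some fallback meets the specification, then a single switching controller also meets it and attains, on every system covered by the specification, the least cost of any safe controller. The plant order and the noise spectrum are unknown, and the least cost is the value of a convex program. For any linear fallback, this gives the following law on the set of all plants that it stabilizes. A worst-case cost of $\gamma$ times that of the fallback is compatible with a Gaussian cost of $\rho$ times the LQG optimum if and only if $1/\gamma+1/\rho\le1$. We also find the exact frontier for stable plants of bounded gain and, with at least two outputs, relate the trade-off to the gap metric. The controller uses an exhaustive search, and no convergence rate is claimed.

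## 1. Introduction

Lu and Mo (2022b) study a supervisor that runs an uncertified primary controller on a partially observed plant and reverts to a stabilizing fallback when the two disagree too much. With threshold $M$, the cost is $\mathcal O(M^2)$ for every primary controller. For a fixed stabilizing primary controller and a sufficient dwell time, the loss is $\mathcal O(e^{-cM^2})$. They propose combining such a supervisor with adaptive LQG control to obtain end-to-end guarantees.

This paper asks what the best end-to-end guarantees are, over all causal controllers, including nonlinear and randomized ones. We require the protection to hold for every disturbance sequence. This is stronger than bounded cost under Gaussian noise, and it is the property that gives robustness to unmodelled dynamics. The cost weighs inputs and outputs, since a cost on the state of an unknown realization cannot be identified. We prove the following results.

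1. **The optimal cost under any achievable specification** (Theorems 1 and 2). A convex program bounds the cost of every safe controller from below, even if the controller knows the system. Given any safe fallback, one switching controller attains this bound on all systems covered by the specification. No bound on the order and no compactness are needed.
2. **A conjugacy law** (Theorem 5). On the plants stabilized by a linear fallback, a safety factor $\gamma$ and an efficiency factor $\rho$ are jointly achievable exactly when $1/\gamma+1/\rho\le1$. Efficiency is required for all nonsingular rational noise spectra. A controller that is LQG-optimal on all these systems has infinite worst-case gain on every plant (Corollary 8).
3. **A phase transition** (Theorem 6). For stable plants of gain at most $r$ and the zero fallback, we give the frontier in closed form. For $r\le1$ it is attained by raising the input weight of the LQG design. For $r\ge1$ it is attained by time-sharing between the LQG controller and the fallback.
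4. **A gap-metric criterion** (Theorem 7). Consider a family of plants with at least two outputs that admits a uniform gain bound. Some such bound is compatible with LQG optimality on the whole family exactly when the family has gap diameter less than one.

### Related works

*Switched control systems.* Safeguards of this type were analyzed for state feedback by Lu and Mo (2022a) and used in adaptive LQR by Wang and Janson (2021) and Lu and Mo (2023). These works bound the cost of particular switching rules. Our supervisor also borrows dense search from Mårtensson (1985), falsification from Safonov and Tsao (1997), and the preference for optimistic candidates from Kumar and Becker (1982).

*Adaptive control and robustness.* Adaptive LQG control has a developed regret theory (Simchowitz et al., 2020; Liu, 2026). Rohrs et al. (1985) showed that particular adaptive laws are fragile. Adaptive controllers with finite worst-case gain were designed by Cusumano and Poolla (1988), Chen et al. (2021) and Rantzer (2021), without LQG optimality.

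The closest comparisons of the two objectives are the following. Renganathan et al. (2023) study the regret of a minimax adaptive controller. Ho (2026) shows, in a scalar problem, that regret and worst-case peak rank controllers differently. Goel et al. (2022) combine sublinear regret with a competitive ratio, for bounded disturbances and with an additive term that grows in time. None of these gives the achievable region. Our impossibility results exploit the classical failure of closed-loop identifiability (Polderman, 1986).

*Nonlinear controllers and quadratic constraints.* Mixed $H_2/H_\infty$ design (Bernstein and Haddad, 1989) treats a known plant and linear controllers. Covariance programs for constrained LQ control of a known plant appear in Gattami (2010). For the gap metric and the robustness margin, see Georgiou and Smith (1990). The inequality in Theorem 7 uses the angle argument familiar from Landau and Pollak (1961) and Qiu and Davison (1992).

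### Outline

Section 2 gives the setting and the strategy, Section 3 the results, and Section 4 some values of the frontier. Section 5 concludes. All proofs are in the appendices.

### Notations

The unit delay is $\lambda$. A *filter* is a real-rational matrix $Y(\lambda)=\sum_{j\ge0}Y_j\lambda^j$ with no poles in $|\lambda|\le1$. It acts on sequences indexed by $\mathbb N$ from zero initial conditions. A *unit* is a square filter whose inverse is a filter. We write $\|Y\|_\infty$ for the supremum of the operator norm on the unit circle, and
$$\|Y\|_2^2=\sum_j\|Y_j\|_F^2,\qquad c(Y)=\sum_j(j+1)\|Y_j\|_F .$$
The norm $c$ is submultiplicative and dominates the other two.

For a sequence $z$, let $\|z\|_T^2=\sum_{k<T}\|z(k)\|^2$. The $\ell^2$ norm of a whole sequence is written $\|z\|$. For a stationary process, $|z|^2=\mathbb E\|z(0)\|^2$.

## 2. Problem Formulation and Proposed Control Strategy

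Let $z(k)=(y(k),u(k))\in\mathbb R^{p+m}$ collect the output and the input. A *kernel* is a $p\times(p+m)$ filter $E=[E_y\ E_u]$ that has full row rank on $|\lambda|\le1$ and satisfies $E_u(0)=0$. The equation
$$Ez=d$$
determines $y(k)$ from the past and the disturbance $d(k)$. Its *plant* is the strictly causal transfer matrix $P=-E_y^{-1}E_u$. The kernels with the same plant are $\Omega^{-1}E$, where $\Omega$ is a unit.

A *system* is a kernel driven by $d=e$, where the $e(k)$ are i.i.d. $\mathcal N(0,I)$. Varying $\Omega$ varies the noise spectrum. Every stabilizable and detectable state-space model with positive definite noise covariances, started in Kalman steady state, is a system, with $E$ its normalized innovation filter.

A *controller* $\kappa$ chooses $u(k)$ as a measurable function of $y(0),\dots,y(k)$ and an independent random seed. Its cost is
$$J(E,\kappa)=\limsup_{T\to\infty}\frac1T\,\mathbb E\|z\|_T^2 .$$
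Positive definite weights on $y$ and $u$ are absorbed by rescaling. The LQG optimum is $J^*(E)=\inf_\kappa J(E,\kappa)$.

**Efficiency.** A controller is *$\rho$-efficient* on a set of plants if $J(E,\kappa)\le\rho J^*(E)$ for every system whose plant lies in the set.

**Safety.** A *specification* is any set $\mathcal S$ of filters with $p+m$ columns. A controller is *$\mathcal S$-safe* if, for each $S\in\mathcal S$, each $\eta\in(0,1)$ and each value of the seed, there is $\beta<\infty$ such that
$$\eta\|z\|_T\le\|Sz\|_T+\beta\quad\text{for all }T\text{ and all output sequences }y. \tag{1}$$
The specification *covers* $E$ if it contains $YE$ for some filter $Y$. In that case (1) bounds the energy of $z$ by that of $Yd$, for every disturbance $d$.

The main example comes from a *linear fallback*. This is an $m\times(p+m)$ filter $X$ with $X(0)=[\,*\ \ I\,]$, where $Xz=u-u_0$ is the deviation from the fallback input. The fallback of Lu and Mo (2022b) has this form. It *stabilizes* $E$ if the stacked filter below is a unit, and we then write
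$$\begin{bmatrix}E\\X\end{bmatrix}^{-1}=[\,U\ \ G\,]. \tag{2}$$
Every kernel has a stabilizing $X$ (Vidyasagar, 1985). For fixed $X$, the filter $G=G_P$ depends only on the plant.

The signal $(I-G_PX)z=Ud$ is the trajectory that the fallback alone would have produced under the same disturbance. We call a controller *$\gamma$-safe* on a set $\Theta$ of stabilized plants if it is safe for
$$\{\sqrt\gamma\,(I-G_PX):P\in\Theta\}. \tag{3}$$
Equivalently, for each $P\in\Theta$ and $\gamma'>\gamma$, its cumulative cost never exceeds $\gamma'$ times that of the fallback by more than a constant.

**Remark 1.** Since (1) holds for all output sequences, the disturbance may react to past inputs, as unmodelled dynamics do. Our impossibility results do not concern high-probability guarantees against a disturbance fixed in advance.

**Assumption 1.** An $\mathcal S$-safe controller $\kappa_0$ is available.

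This fallback may be nonlinear. Its seed is fixed once and for all.

We now describe the strategy. Choose a sequence $S_1,S_2,\dots$ that is dense in $\mathcal S$ for $\|\cdot\|_\infty$. The strategy runs in rounds. In round $n$, the *tested* filters are those $S_j$ with $j\le n$ and $c(S_j)\le n$.

The *candidates* of round $n$ are all triples $(F,D,a)$ such that:

- $F$ is an $m\times(p+m)$ polynomial with $F(0)=[\,*\ \ 0\,]$, and $D$ is an $m\times m$ polynomial, both of degree at most $2n^6$;
- the target $a\ge0$ and all coefficients lie in $2^{-n}\mathbb Z\cap[-2^n,2^n]$.

List the $L_n$ candidates in order of nondecreasing $a$, and define the thresholds
$$M_1=1,\qquad M_{n,i}=2^{ni}M_n,\qquad M_{n+1}=2^nM_{n,L_n}.$$

*Trial* $(n,i)$, started at time $s$, uses the $i$th candidate as the primary controller. With an i.i.d. $\mathcal N(0,I_m)$ seed $\nu$, it proposes
$$u_1(k)=\sum_{j=0}^{k-s}\big(F_jz(k-j)+D_j\nu(k-j)\big).$$
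Let $\hat z$ be the sequence $z(s),\dots,z(k)$ with $u(k)=u_1(k)$, reindexed from zero. Put $t=k-s+1$ and $M=M_{n,i}$. The proposal passes if, for every tested $S$,
$$\|\hat z(t-1)\|\le M,\qquad \|\hat z\|_t\le a\sqrt t+M,\qquad \Big(1-\frac1n\Big)\|\hat z\|_t\le\|S\hat z\|_t+M. \tag{4}$$
The first two conditions apply even when no filter is tested.

Rounds are scheduled by the total energy and the recent energy:
$$n(k)=\max\{n\ge1:M_{n+1}\le\|z\|_k\},\qquad \mu(k)^2=\sum_{j=1}^k\frac{\|z(k-j)\|^2}{j^2},$$
with $n(k)=0$ if the set is empty.

**Algorithm 1 (Proposed switching control strategy).** Start with $n=0$ and $\kappa_0$ active. For $k=0,1,\dots$:

1. If $n(k)>n$ and $\mu(k)\le M_{n(k)}$, set $n\leftarrow n(k)$ and start trial $(n,1)$ at time $k$.
2. Observe $y(k)$.
3. While a trial $(n,i)$ is active and its proposal fails (4), end that trial. If $i<L_n$, start trial $(n,i+1)$ at time $k$. Otherwise start a fresh copy of $\kappa_0$ at time $k$.
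4. Apply the input of the active controller.

## 3. Theoretical Results

### 3.1 Lower bound on the cost of safe controllers

Call a zero-mean stationary process $z$ of finite variance *admissible* for $E$ if $e=Ez$ satisfies
$$\mathbb E\,e(k)e(k)^\top=I,\qquad \mathbb E\,e(k)z(j)^\top=0\quad(j<k).$$
Define
$$J_{\mathcal S}(E)=\inf\big\{|z|^2:\ z\text{ admissible},\ |Sz|^2\ge|z|^2\text{ for all }S\in\mathcal S\big\}. \tag{5}$$
The objective and the constraints are linear in the spectral measure of $z$, so (5) is a convex program.

**Theorem 1.** On every system $E$, every $\mathcal S$-safe controller satisfies
$$\liminf_{T\to\infty}\|z\|_T^2/T\ge J_{\mathcal S}(E)\quad\text{almost surely}.$$
In particular, $J(E,\kappa)\ge J_{\mathcal S}(E)$.

The constraints for all other plants appear in (5) because any observed trajectory could also have come from those plants under a suitable disturbance.

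### 3.2 Safety and optimality of the proposed strategy

**Theorem 2.** Under Assumption 1, Algorithm 1 is $\mathcal S$-safe. On every system $E$ covered by $\mathcal S$, the value $J_{\mathcal S}(E)$ is finite and
$$\|z\|_T^2/T\to J_{\mathcal S}(E)\quad\text{almost surely and in mean}.$$

Thus, once safety is imposed, knowing the true system is of no further long-run benefit.

### 3.3 The trade-off in closed form

For a kernel $E$, fix a factorization (2). The *graph* of its plant is $\mathcal G=\{h\in\ell^2:Eh=0\}=G\ell^2$. Let $\Pi$ be the orthogonal projection onto $\mathcal G^\perp$, and let $H=\Pi U$, taken column by column.

**Lemma 3.** We have $J^*(E)=\|H\|_2^2$. Let $z$ be admissible and $e=Ez$. Then $z^*=He$ is admissible, $z-z^*=Gw'$ for a stationary process $w'$, and
$$|z|^2=J^*(E)+|z-z^*|^2 .$$

All the impossibility statements below follow from the next lemma.

**Lemma 4.** Let $\kappa$ be $\{Y/b\}$-safe, where $Y$ is a filter and $b>0$. Let $\kappa$ also be $\rho$-efficient on a plant $P'$ with associated $E',G',\mathcal G'$. Suppose that either

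- $\varepsilon=\|Y(1)g\|$ for a unit vector $g\perp\ker E'(1)$, or
- $p\ge2$ and $\varepsilon=\|Yh\|$ for some $h\in\mathcal G'^\perp$ with $\|h\|=1$.

Then:

(a) If $\|YG'x\|\le\ell\|G'x\|$ on the unit circle for all $x\in\mathbb C^m$, then $b\le\varepsilon+\ell\sqrt{1-1/\rho}$.

(b) If $\|Y\|_\infty\le1$, then $\arccos b+\arccos\rho^{-1/2}\ge\arccos\varepsilon$.

We first take the prior knowledge of Lu and Mo (2022b): the fallback stabilizes the plant, and nothing else is known.

**Theorem 5.** Let $X$ be a linear fallback, and suppose that the set $\Theta_X$ of plants it stabilizes is nonempty. For $\gamma,\rho\in[1,\infty)$, a controller that is both $\gamma$-safe and $\rho$-efficient on $\Theta_X$ exists if and only if
$$\frac1\gamma+\frac1\rho\le1 .$$

The law does not depend on the fallback or on the dimensions. The stationary process that attains it shares time between the LQG loop and the fallback loop, with a fraction $1/\gamma$ of the energy spent under the fallback.

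A bound on the plant gain changes the answer.

**Theorem 6.** Take the fallback $u_0\equiv0$ and the set of stable plants with $\|P\|_\infty\le r=\tan\alpha$, where $0<\alpha<\pi/2$. For $\gamma\ge1$, the least $\rho$ for which a $\gamma$-safe and $\rho$-efficient controller exists on this set is given by
$$\frac1\rho=\begin{cases}\cos^2\!\Big(\max\Big\{0,\ 2\alpha-\arccos\dfrac{\cos\alpha}{\sqrt\gamma}\Big\}\Big),&r\le1,\\[3mm] 1-\dfrac{\sin^2\alpha}{\gamma},&r\ge1.\end{cases} \tag{6}$$
In particular, $\rho=1$ is achievable exactly when $r<1$ and $\gamma\ge(1+r^2)/(1-r^2)^2$.

For a general family, let $R_P$ be a kernel of $P$ with $R_PR_P^*=I$ on the unit circle. The *margin* $b(P,\kappa)$ is the largest $b$ for which $\kappa$ is $\{R_P/b\}$-safe, and is zero if there is none. Its reciprocal is the worst-case gain from the normalized disturbance to $z$.

Let $\delta(P,P')=\|\Pi'(I-\Pi)\|$ be the directed gap. The *gap diameter* $\delta(\Theta)$ is its supremum over $P,P'\in\Theta$.

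**Theorem 7.**

(a) If $p\ge2$ and $\kappa$ is $\rho$-efficient on $P'$, then for every plant $P$,
$$\arccos b(P,\kappa)+\arccos\rho^{-1/2}\ge\arcsin\delta(P,P').$$

(b) Let $p\ge1$. Suppose that $\delta(\Theta)<1$ and $b(P,\kappa_0)>0$ on $\Theta$. Then some controller $\kappa$ is $1$-efficient on $\Theta$ and satisfies
$$b(P,\kappa)\ge\sqrt{1-\delta(\Theta)^2}\;b(P,\kappa_0)\quad\text{for all }P\in\Theta .$$

Consequently, if $p\ge2$ and $\inf_\Theta b(P,\kappa_0)>0$, then a $1$-efficient controller with margins bounded away from zero on $\Theta$ exists if and only if $\delta(\Theta)<1$.

Lemma 4 also shows that exact optimality on all of $\Theta_X$ leaves no margin anywhere.

**Corollary 8.** For any $p,m\ge1$, a controller that is $1$-efficient on a nonempty set $\Theta_X$ has $b(P,\kappa)=0$ for every plant $P$.

## 4. Numerical Illustration

The table gives the least achievable $\rho$ for the zero fallback. The entries are evaluated from Theorems 5 and 6 and are not simulation results.

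| Plant gain bound | $\gamma=1$ | $\gamma=1.5$ | $\gamma=2$ | $\gamma=4$ | $\gamma=10$ |
|---|---|---|---|---|---|
| $r=1/2$ | 1.250 | 1.031 | 1.002 | 1 | 1 |
| $r=1$ | 2 | 1.500 | 1.333 | 1.143 | 1.053 |
| $r=2$ | 5 | 2.143 | 1.667 | 1.250 | 1.087 |
| none | $\infty$ | 3 | 2 | 1.333 | 1.111 |

For $r=1/2$ the loss vanishes at $\gamma=20/9$. For $r\ge1$ it decays only like $1/\gamma$. This is consistent with the super-exponential decay of Lu and Mo (2022b), which concerns one fixed system and primary controller and a weaker notion of safety.

## 5. Conclusion

For every achievable specification of the form (1), one switching controller attains the least safe long-run cost on all covered linear-Gaussian systems. When only a stabilizing linear fallback is known, safety and efficiency obey $1/\gamma+1/\rho\le1$.

Algorithm 1 establishes achievability and is not a practical design. Its additive constants depend on the plant and are very large. Attaining the same frontier with efficient computation and useful transient bounds remains open.

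## Appendix A. Proof of Theorem 1

For a filter $Y$, let $\tau_{Y,s}$ be its response, at times $k\ge s$, to the samples of $z$ before time $s$. Then
$$\|\tau_{Y,s}\|\le c(Y)\mu(s),\qquad \sum_{k\le T}\mu(k)^2\le2\|z\|_T^2. \tag{7}$$
For the first bound, the $j$th coefficient contributes at most $\|Y_j\|_F\big(\sum_{i=1}^j\|z(s-i)\|^2\big)^{1/2}\le j\|Y_j\|_F\,\mu(s)$. The second follows from $\sum j^{-2}<2$.

Almost surely $T^{-1}\sum_{k<T}e(k)e(k)^\top\to I$. Since $\|e\|_T\le c(E)\|z\|_T$, we also have $\|z\|_T\to\infty$. The strong law for martingale transforms (Lai and Wei, 1982) then gives, almost surely and for all $j\ge1$,
$$\sum_{k<T}e(k)z(k-j)^\top=o(\|z\|_T^2).$$
Fix an outcome with these properties and with $\underline J=\liminf\|z\|_T^2/T<\infty$.

Take times $T_i'$ along which the lower limit is attained. By (7), some $T_i\in(T_i'-\sqrt{T_i'},T_i']$ has $\mu(T_i)^2=\mathcal O(\sqrt{T_i})$. Since $\|z\|_T$ is nondecreasing, we still have $\|z\|_{T_i}^2/T_i\to\underline J$.

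Put $f_i(\lambda)=\sum_{k<T_i}z(k)\lambda^k$. The matrix measures $T_i^{-1}f_if_i^*\,d\omega/2\pi$ on the circle have bounded mass. Along a subsequence they converge weakly to the spectral measure of a real stationary process $\bar z$. Parseval's identity and (7) give, for every filter $Y$,
$$\frac1{T_i}\sum_{k<T_i}(Yz)(k)(Yz)(k)^\top\longrightarrow\operatorname{Cov}\big((Y\bar z)(0)\big).$$

Taking $Y$ to be $E$ stacked on $\lambda^jI$ shows that $\bar z$ is admissible. Taking $Y=I$ gives $|\bar z|^2=\underline J$. Dividing (1) by $\sqrt{T_i}$, passing to the limit and letting $\eta\uparrow1$ gives $|S\bar z|\ge|\bar z|$ for every $S\in\mathcal S$.

Hence $\underline J\ge J_{\mathcal S}(E)$. Fatou's lemma gives the bound on $J(E,\kappa)$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Bookkeeping

Round $n$ begins with $\mu\le M_n$, and the samples accepted in trial $(n,i)$ have norm at most $M_{n,i}$. Therefore, during that trial and at its end,
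$$\mu\le(M_n^2+2M_{n,i}^2)^{1/2}\le2M_{n,i}\le M_{n+1}.$$
In particular, trial $(n,i)$ starts with
$$\mu\le2M_{n,i-1}=2^{1-n}M_{n,i}. \tag{8}$$
While trials are running, a new round thus begins as soon as $n(k)>n$. Every proposal in round $n$ is consequently made at a time $k$ with
$$\|z\|_k<M_{n+2}. \tag{9}$$

Let $\Sigma_n$ be the sum of all trial thresholds of rounds $1,\dots,n$, with $\Sigma_0=0$. Consecutive thresholds have ratio at least two. So, if $n\ge1$ is the last round begun before time $T$,
$$\Sigma_n\le2M_{n,L_n}=2^{1-n}M_{n+1}\le2^{1-n}\|z\|_T. \tag{10}$$

### B.2 Safety

Since $\|(S-S_j)z\|_T\le\|S-S_j\|_\infty\|z\|_T$, it suffices to prove (1) for $S=S_j$. Fix $\eta<\eta'<1$. Choose $n_0$ such that $S$ is tested and $1-1/n\ge\eta'$ for all $n\ge n_0$.

Split $[0,T)$ into the segments occupied by single trials or single copies of $\kappa_0$. For a segment of length $t$ with reindexed trajectory $\hat z$, we have $\eta'\|\hat z\|_t\le\|S\hat z\|_t+\epsilon$, where:

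- $\epsilon=M_{n,i}$ for a trial with $n\ge n_0$, by (4);
- $\epsilon=2M_{n_0+1}$ for each of the finitely many earlier trials, by (4) and (9);
- $\epsilon$ is the constant in (1) for $\kappa_0$, on a fallback segment.

Replacing $S\hat z$ by the restriction of $Sz$ to the segment costs at most $c(S)$ times the value of $\mu$ at its start. Let $n$ be the last round begun. These values of $\mu$ sum to at most $3\Sigma_n$, and there are at most $n+1\le1+\Sigma_n$ fallback segments. Minkowski's inequality over the segments gives
$$\eta'\|z\|_T\le\|Sz\|_T+C(1+\Sigma_n),$$
where $C$ does not depend on $T$, $y$ or $\nu$.

If $C2^{1-n}\le\eta'-\eta$, then (10) lets us absorb $C\Sigma_n$ into the left side. Otherwise $n$, and hence $\Sigma_n$, is bounded by a constant. This proves (1), with $\beta$ independent of the seed.

### B.3 Optimality

Fix a covered system $E$. Safety gives $\|z\|_T\le C(1+\|e\|_T)$. Hence $\|z\|_T^2/T$ is uniformly integrable and almost surely bounded. By Theorem 1, $J_{\mathcal S}(E)<\infty$.

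Fix a dyadic $a>\sqrt{J_{\mathcal S}(E)}$ and a process $\bar z$ that is feasible in (5) with $|\bar z|<a$. By Theorem 1, it suffices to show that $\limsup\|z\|_T/\sqrt T\le a$ almost surely. Below, constants $C$ may depend on $E$ and $\bar z$ but not on $n$.

**Step 1: infinitely many rounds begin.** Almost surely $n(k)\to\infty$. Also $\liminf\mu(k)<\infty$, by (7). Hence the condition in line 1 of the algorithm holds infinitely often.

**Step 2: every late round contains a good candidate.** Fix a factorization (2). Let $\Lambda_j$ be the autocovariances of $(\bar e,\bar w)=(E\bar z,X\bar z)$, and put $N=n^6$. The Fejér mean is positive semidefinite on the circle, and by admissibility it has the form
$$\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)\Lambda_j\lambda^j=\begin{bmatrix}I&Q^*\\Q&\Phi\end{bmatrix}, \tag{11}$$
where $Q$ is a polynomial in $\lambda$.

The matrix Fejér–Riesz theorem (Rosenblum and Rovnyak, 1985) factors the positive semidefinite trigonometric polynomial $\Phi-QQ^*$ as $D^\circ D^{\circ*}$, with $D^\circ$ a real $m\times m$ polynomial of degree less than $N$. Since $\|Q\|_2^2+\|D^\circ\|_2^2=|\bar w|^2$, the coefficients of $Q$ and $D^\circ$ are bounded uniformly in $n$.

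Let $K^\circ=[\,U+GQ\ \ \ GD^\circ\,]$. When $K^\circ$ is driven by standard white noise, applying $E$ and $X$ to its output gives a process with spectral density (11). The $j$th autocovariance of that process differs from $\Lambda_j$ by at most $C|j|/N$. Expanding in the coefficients of $Y[U\ G]$ and using $|i-j|\le(i+1)(j+1)$ gives
$$\big|\,\|YK^\circ\|_2^2-|Y\bar z|^2\,\big|\le C\,c(Y)^2/N\quad\text{for every filter }Y. \tag{12}$$

Put $F^\circ=[0\ I]-X+QE$. Then $F^\circ(0)=[\,*\ \ 0\,]$, its coefficients are uniformly bounded, and $\|F_j^\circ\|_F\le C\vartheta^{j-N}$ for $j\ge N$ and some fixed $\vartheta<1$. Truncate $F^\circ$ at degree $2N$, and round it and $D^\circ$ to the grid. For large $n$ this gives a candidate $(F,D,a)$ with
$$c(F-F^\circ)+c(D-D^\circ)\le CN^2(2^{-n}+\vartheta^N).$$

Define
$$A=\begin{bmatrix}E\\ [0\ I]-F\end{bmatrix},\qquad K=A^{-1}\operatorname{diag}(I,D).$$
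With $F^\circ$ in place of $F$, the inverse of $A$ is $[U+GQ\ \ G]$, whose $c$-norm is at most $CN^2$. A Neumann series in this norm shows that, for large $n$, $A$ is a unit and $c(K-K^\circ)$ is exponentially small in $n$.

By (12), $\big|\|YK\|_2-|Y\bar z|\big|\le Cn^{-2}$ whenever $c(Y)\le n$. Since $0<|\bar z|<a$ and $|S\bar z|\ge|\bar z|$, for large $n$ and all tested $S$ we obtain
$$c(A^{-1}),\,c(K)\le n^C,\qquad\|K\|_2\le a,\qquad\|SK\|_2\ge(1-1/n)\|K\|_2. \tag{13}$$

**Step 3: the good candidate is eventually never rejected.** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$, and it deviates from its mean by more than $Lx$ with probability at most $2e^{-x^2/2}$ (Boucheron et al., 2013).

For a filter $B$ and standard white Gaussian noise $\xi$, the function $\|B\xi\|_t$ is $c(B)$-Lipschitz. Its second moment is within $c(B)^2$ of $t\|B\|_2^2$. Hence
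$$\mathbb P\Big(\big|\|B\xi\|_t-\sqrt t\,\|B\|_2\big|>c(B)(2+x)\Big)\le2e^{-x^2/2}.$$
The same probability bound holds for the event $\|(B\xi)(t-1)\|>c(B)(2+x)$.

For a deterministic $s$, let $v_s$ be the response of $K$ to $(e(s+\cdot),\nu(s+\cdot))$. Take $x=\sqrt{M_n}$ and a union bound. For large $n$, except with probability at most $2(n+2)M_{n+2}^6e^{-M_n/2}$,
$$\|v_s(t-1)\|\le\frac{M_n}4,\qquad\big|\|Yv_s\|_t-\sqrt t\,\|YK\|_2\big|\le\frac{M_n}4 \tag{14}$$
holds for all $0\le s<M_{n+2}^3$, all $1\le t\le M_{n+2}^3$, and $Y$ equal to $I$ or a tested filter.

We have $4^n\le L_n\le e^{n^C}$ for large $n$. Thus $M_n\ge2^{4^{n-1}}$, while $\log M_{n+2}\le e^{n^C}$ with a larger $C$. The exceptional probabilities are therefore summable, and almost surely (14) holds for all large $n$. By (9) and the law of large numbers for $e=Ez$, almost surely all proposals of a late round $n$ occur before time $M_{n+2}^3$.

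Suppose that the good candidate starts at time $s$ with threshold $M$. Up to and including any proposed step,
$$A\hat z=\big(e(s+\cdot)-\tau_{E,s},\ \ D\nu(s+\cdot)\big).$$
Thus $\hat z=v_s+\tau$, where $\|\tau\|\le n^C2^{-n}M\le M/(4n)$ by (7), (8) and (13). Together with (14) and $c(S)\le n$, this gives
$$\|\hat z(t-1)\|\le M/2,\qquad\big|\|Y\hat z\|_t-\sqrt t\,\|YK\|_2\big|\le M/2.$$
By (13), all three tests in (4) pass.

**Step 4: conclusion.** Almost surely, from some finite time $k_0$ on, the fallback is unused and every trial has target at most $a$. The second test in (4), Minkowski's inequality and (10) give
$$\|z\|_T\le\|z\|_{k_0}+a\sqrt T+2^{1-n}\|z\|_T,$$
where the current round $n$ tends to infinity. Hence $\limsup\|z\|_T/\sqrt T\le a$. ∎

## Appendix C. Proof of Lemma 3

Let $z$ be admissible and $w=Xz$. Then $e$ is white, and $w(k)$ is uncorrelated with $e(j)$ for $j>k$. Projecting onto the span of $e$ gives $w=Qe+\tilde w$, where $Q$ is causal and square-summable and $\tilde w$ is uncorrelated with $e$ at all lags. By (2),
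$$z=(U+GQ)e+G\tilde w.$$

Since $\mathcal G=G\ell^2$, we have $H=U+GQ^\circ$ for a causal square-summable $Q^\circ$. Hence $EH=I$, so $z^*$ is admissible, and
$$z-z^*=G\big((Q-Q^\circ)e+\tilde w\big).$$
The columns of $H$ lie in $\mathcal G^\perp$, so this difference is orthogonal to $z^*$. Therefore $|z|^2=\|H\|_2^2+|z-z^*|^2$.

Theorem 1 with empty $\mathcal S$ now gives $J^*\ge\|H\|_2^2$. The linear controllers $Xz=QEz$ with polynomial $Q$ have cost $\|U+GQ\|_2^2$, and these costs approach $\|H\|_2^2$. ∎

## Appendix D. Proof of Lemma 4

The system $\Omega^{-1}E'$ has optimal response $H_\Omega=\Pi'U'\Omega$. We first show that $\|YH_\Omega\|_2/\|H_\Omega\|_2$ can be made arbitrarily close to $\varepsilon$.

For $h\in\mathcal G'^\perp$ we have $\Pi'U'E'h=h$. So, if $\Omega$ is close to $[E'h\ \ 0]$ in $\|\cdot\|_2$, then $H_\Omega$ is close to $[h\ \ 0]$.

In the second case of the lemma, $p\ge2$ allows us to approximate $E'h$ by a polynomial vector with coprime entries. Such a vector is the first column of a unimodular polynomial matrix. Scaling the other columns by a small nonzero number gives the required unit.

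In the first case, write $g=E'(1)^\top x$. For $0<s<1$ put
$$k_s=\frac{\sqrt{1-s^2}}{1-s\lambda},\qquad h_s=E'(s)^\top x\,k_s.$$
For $f\in\mathcal G'$, the inner product $\langle f,h_s\rangle$ is proportional to $x^\top E'(s)f(s)=0$. Thus $h_s\in\mathcal G'^\perp$.

The squared modulus of $k_s$ is the Poisson kernel, so $\|Bh_s-B(1)gk_s\|\to0$ as $s\uparrow1$ for every filter $B$. In particular $\|h_s\|\to1$, $\|Yh_s\|\to\varepsilon$, and $E'h_s-E'(1)gk_s\to0$. The vector $E'(1)gk_s$ is the first column of a unit, because $E'(1)g\ne0$ and $k_s$ is a scalar unit. Scaling the other columns as before proves the claim.

Now fix $\Omega$. By Theorem 1 and $\rho$-efficiency, for each $\rho'>\rho$ there is an admissible $z$ with $|Yz|\ge b|z|$ and $|z|^2\le\rho'|z^*|^2$.

For (a), Lemma 3 gives $|Yz|\le|Yz^*|+\ell|z-z^*|$. Dividing by $|z|$,
$$b\le\frac{|Yz^*|}{|z^*|}+\ell\sqrt{1-1/\rho'}.$$

For (b), define $\psi,\psi^*\in[0,\pi/2]$ by $\cos\psi=|Yz|/|z|$ and $\cos\psi^*=|Yz^*|/|z^*|$. Let $\tilde Y=(I-Y^*Y)^{1/2}$, acting on stationary processes as a frequency multiplier. Then
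$$|z^*|^2=\langle z,z^*\rangle=\langle Yz,Yz^*\rangle+\langle\tilde Yz,\tilde Yz^*\rangle\le|z|\,|z^*|\cos(\psi-\psi^*).$$
Since $\psi\le\arccos b$, it follows that $\psi^*\le\arccos b+\arccos\rho'^{-1/2}$.

In both parts, let $\rho'\downarrow\rho$ and then choose $\Omega$ as above. ∎

## Appendix E. Proof of Theorem 5

*Sufficiency.* The fallback is safe for (3), and (3) covers every system with plant in $\Theta_X$. By Theorem 2, it suffices to exhibit a feasible process.

The fallback process $z^\circ=Ue$ is admissible and has $Xz^\circ=0$. Put $J^\circ=|z^\circ|^2$. Then $|Sz^\circ|^2=\gamma J^\circ$ for every $S$ in (3).

Using a coin independent of $e$, let $z=z^\circ$ with probability $t$ and $z=z^*$ otherwise. This process is admissible, and $|z|^2=tJ^\circ+(1-t)J^*$. By continuity, some $t\in(0,1]$ satisfies $\gamma tJ^\circ=|z|^2$. For this $t$ the process is feasible, and
$$\frac{J^*}{|z|^2}=1-\frac1\gamma\Big(1-\frac{J^*}{J^\circ}\Big)\ge1-\frac1\gamma. \tag{15}$$

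*Necessity.* Fix one stabilized kernel $E_0$, with inverse $[U\ G_0]$ in (2). For every $p\times m$ filter $\Delta$ with $\Delta(0)=0$, the kernel $E_0-\Delta X$ is also stabilized, and its inverse is $[U\ \ G_0+U\Delta]$. The range of $U(1)$ is $\ker X(1)$. Hence every real right inverse of $X(1)$ equals $G_P(1)$ for some $P\in\Theta_X$.

Choose unit vectors $v_0\in\ker X(1)$ and $v_1\perp\ker X(1)$, and write $v_0=U(1)\tilde v$. Let $X^+$ be the pseudoinverse of $X(1)$, let $q^\top=v_1^\top X^+$, and fix $\sigma>0$. Choose $P',P\in\Theta_X$ with
$$G'(1)=X^++\sigma v_0q^\top,\qquad G=G'-(\sigma+\sigma^{-1})\,\phi\,U\tilde vq^\top,\qquad\phi=\lambda\Big(\frac{1+\lambda}2\Big)^j.$$

Put $Y=I-GX$ and $g=(v_0-\sigma v_1)/\sqrt{1+\sigma^2}$. Then $g^\top G'(1)=0$, so $g\perp\ker E'(1)$. Since $G(1)=X^+-\sigma^{-1}v_0q^\top$, we also have $Y(1)g=0$.

Next, $YG'=G'-G$. On the circle, therefore, $\|YG'x\|\le|\phi|f\,\|G'x\|$, where
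$$f(\lambda)=(\sigma+\sigma^{-1})\sup_{x\ne0}\frac{\|U(\lambda)\tilde v\|\,|q^\top x|}{\|G'(\lambda)x\|}.$$
This function is continuous because $XG'=I$. From $\|G'(1)x\|^2\ge(1+\sigma^2)|q^\top x|^2$ we get $f(1)\le\sqrt{1+\sigma^{-2}}$.

We have $|\phi|\le1$, and $\phi\to0$ uniformly away from $\lambda=1$ as $j\to\infty$. So $|\phi|f\le1+\sigma^{-2}$ for large $j$. Lemma 4(a) gives
$$\gamma^{-1/2}\le(1+\sigma^{-2})\sqrt{1-1/\rho}.$$
Letting $\sigma\to\infty$ completes the proof. ∎

## Appendix F. Proof of Theorem 6

Here $X=[0\ I]$ and $G_P$ is $P$ stacked on $I$. The specification is equivalent to $\{\sqrt\gamma\,[I\ \ {-P}]:\|P\|_\infty\le r\}$.

*Necessity.* Let $a_1\in\mathbb R^p$ and $a_2\in\mathbb R^m$ be unit vectors. Take $P'=r\lambda a_1a_2^\top$ and $g=(a_1\cos\alpha,\,-a_2\sin\alpha)$. This $g$ is orthogonal to $\ker[I\ \ {-P'(1)}]$.

For $r\ge1$, take $P=-r^{-1}\lambda a_1a_2^\top$ and $Y=[I\ \ {-P}]$. Then $Y(1)g=0$, and on the circle
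$$\|YG'x\|=(r+r^{-1})|a_2^\top x|\le\|G'x\|/\sin\alpha.$$
Lemma 4(a) gives $1/\rho\le1-\sin^2\alpha/\gamma$.

For $r\le1$, take $P=-P'$ and $Y=\cos\alpha\,[I\ \ {-P}]$. Then $\|Y\|_\infty=1$ and $\|Y(1)g\|=\cos2\alpha$. Lemma 4(b) with $b=\cos\alpha/\sqrt\gamma$ shows that $1/\rho$ is at most the value in (6).

*Sufficiency.* By Theorem 2, it suffices to give a feasible process for each system $y=P'u+\Omega e$ with $\|P'\|_\infty\le r$.

For $r\ge1$, note that $z^\circ=(y^*-P'u^*,0)$, so $J^\circ\le(1+r^2)J^*$. The equality in (15) then gives $J^*/|z|^2\ge1-\sin^2\alpha/\gamma$.

For $r\le1$, put
$$\psi=\arccos\frac{\cos\alpha}{\sqrt\gamma}\ge\alpha,\qquad\chi=\min\{\psi-\alpha,\alpha\},\qquad t=\frac{\tan\chi}r\in[0,1].$$
Let $P'^\dagger$ be the adjoint of $P'$ on $\ell^2$, and let $W=P'P'^\dagger$. For each column $f$ of $\Omega$, set
$$y_f=(I+tW)^{-1}f,\qquad u_f=-tP'^\dagger y_f.$$
For $t>0$ this is the LQG response with input weight $1/t$. Since $y_f-P'u_f=f$, the process $z=(y,u)$ with these impulse responses from $e$ is admissible.

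It satisfies $|u|\le\tan\chi\,|y|$. Hence, for every $P$ in the set,
$$|y-Pu|\ge(\cos\chi-r\sin\chi)|z|=\frac{\cos(\alpha+\chi)}{\cos\alpha}|z|\ge\frac{|z|}{\sqrt\gamma},$$
so $z$ is feasible.

The choice $t=1$ gives responses in $\mathcal G'^\perp$, which are the columns of $H$. Therefore
$$J^*=\sum_f\langle(I+W)^{-1}f,f\rangle,\qquad|z|^2=\sum_f\langle(I+t^2W)(I+tW)^{-2}f,f\rangle.$$
By the spectral theorem,
$$\frac{J^*}{|z|^2}\ge\min_{0\le\sigma\le r}\frac{(1+t\sigma^2)^2}{(1+\sigma^2)(1+t^2\sigma^2)}=\min_{0\le\sigma\le r}\cos^2(\arctan\sigma-\arctan t\sigma).$$
The derivative of this angle in $\sigma$ has the sign of $(1-t)(1-t\sigma^2)\ge0$. The minimum is thus attained at $\sigma=r$ and equals $\cos^2(\alpha-\chi)$. Finally, $\alpha-\chi=\max\{0,2\alpha-\psi\}$, which gives (6). ∎

## Appendix G. Proof of Theorem 7 and Corollary 8

By the definition of the directed gap,
$$\inf\{\|\Pi h\|:h\in\mathcal G'^\perp,\ \|h\|=1\}=\sqrt{1-\delta(P,P')^2}. \tag{16}$$

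*Part (a).* The claim is trivial if $b(P,\kappa)=0$. Otherwise, $R_P$ is a contraction that vanishes on $\mathcal G$, so $\|R_Ph\|\le\|\Pi h\|$. Apply Lemma 4(b) with $Y=R_P$ and use (16).

*Part (b).* Write $b_0=b(P,\kappa_0)$. For $h\in\ell^2$, run $\kappa_0$ on the kernel $R_P$ with disturbance $d=tR_Ph$. Safety gives $z\in\ell^2$ and
$$\eta b_0\|z\|\le t\|R_Ph\|+b_0\beta.$$
Since $z-th\in\mathcal G$, we have $\|z\|\ge t\|\Pi h\|$. Letting $t\to\infty$ and then $\eta\uparrow1$ yields $\|R_Ph\|\ge b_0\|\Pi h\|$.

Together with (16), this shows that the LQG process of every system with plant in $\Theta$ is feasible for
$$\mathcal S=\Big\{R_P\big/\big(\sqrt{1-\delta(\Theta)^2}\;b(P,\kappa_0)\big):P\in\Theta\Big\}.$$
This specification is met by $\kappa_0$ and covers all those systems. Theorem 2 and Lemma 3 complete the proof.

*Corollary 8.* Suppose that a unit vector $g$ is not orthogonal to $\ker X(1)$. Then $g^\top G'(1)=0$ for some right inverse $G'(1)$ of $X(1)$. By Appendix E, $g\perp\ker E'(1)$ for some plant in $\Theta_X$.

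If $b(P,\kappa)>0$, Lemma 4(b) with $\rho=1$ gives $b(P,\kappa)\le\|R_P(1)g\|$ for all such $g$. These vectors are dense in the unit sphere, and $R_P(1)$ has a nontrivial null space. This is a contradiction. ∎
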